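# POLYNOMIAL TIME VARIABLE SELECTION FOR GAUSSIAN MIXTURES WITH BOUNDEDLY MANY COMPONENTS, AND STATISTICAL QUERY LOWER BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mixtures of $K$ Gaussians in which $\alpha$ variables out of $Q$ carry the clustering and the others form an independent spherical noise. The penalized criterion of Maugis and Michel handles this model with $n\ll Q$ observations, but it examines $2^Q$ variable subsets. We quantify what is lost when this search is given up. We assume that the model is correct, that $K$ and the parameters are bounded, and that $\alpha<Q/2$. No separation and no minimal weight are required.

For full variance matrices, a polynomial time rule retains, with high probability, only relevant variables, and those it misses change the density by $O(\alpha^K\sqrt{\ln(nQ)/n})$ in $\mathbb L_1$. For diagonal variance matrices, a second polynomial time rule has squared Hellinger bias $O(\alpha\sqrt{\ln(nQ)/n})$. If $\alpha\le Q^{1/2-\gamma}$ for some $\gamma>0$ and $n$ is polynomial in $Q$, both rates are optimal up to logarithmic factors among statistical query algorithms with polynomially many queries. In the diagonal case this optimality requires $K\ge2$ and $\alpha\gtrsim\ln n$. The main tool is an inequality which controls the effect of discarding variables linearly by moments of order at most $2K$.

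**Mathematics Subject Classification.** 62H30, 62G07, 68Q17.

**Keywords and phrases.** Model-based clustering, variable selection, method of moments, statistical queries.

## Introduction

When a Gaussian mixture is used to cluster high-dimensional data, the variables describing the clusters have to be found together with the clusters. Raftery and Dean [23] and Maugis *et al.* [19] explore the variable subsets by a stepwise search. Celeux *et al.* [7] first rank the variables with a Lasso-type penalty. These methods are widely used, but they do not come with a guarantee that the search reaches a good subset.

Maugis and Michel [20] proved non asymptotic risk bounds for a penalized likelihood criterion which selects the number $K$ of components and the set of relevant variables. Their bounds depend only logarithmically on the number $Q$ of variables. Unless the variables are ordered beforehand, the criterion has to be minimized over all subsets, and they point out that this is intractable for large $Q$ [20, Sect. 2.3]. This leaves open how much of their guarantee a feasible procedure can retain.

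Existing answers mostly concern two clusters, or spherical clusters. Azizyan *et al.* [1,2] and Verzelen and Arias-Castro [24] analyse feature selection for two components with a common variance matrix. In spherical models with $\alpha$ relevant variables, there is strong evidence that efficient methods need about $\alpha^2$ observations rather than $\alpha$ [5,11,18]. See [10] for several clusters and [26] for a recent account of sparse mixtures. To our knowledge, the right exponent of $\alpha$ was not known for $K$ components with unknown variance matrices.

In this paper we determine this exponent, in the statistical query sense, for the four collections of [20]. We assume that the density belongs to the collection, that $K$ is bounded and that $\alpha<Q/2$. Up to logarithmic factors, the sample sizes for reaching a fixed small error are as follows.

| Variance matrices | Exhaustive search [20] | Tractable selection |
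|---|---|---|
| diagonal: $[L_kB_k]$, $[LB_k]$, with $K\ge 2$ | $\alpha$ | $\alpha^2$ |
| full: $[L_kC_k]$, $[LC]$ | $\alpha^2$ | $\alpha^{2K}$ |

The sizes in the last column are sufficient for explicit polynomial time rules. They are necessary for statistical query algorithms with polynomially many queries when $\alpha\le Q^{1/2-\gamma}$. Thus each additional cluster costs a factor $\alpha^2$ if variables may be correlated within clusters, and leaves the exponent unchanged otherwise.

The main contribution is the upper bound for full variance matrices, which rests on a new moment inequality. Moments of order $4K-2$ distinguish two mixtures of $K$ Gaussians [15,21], but estimating tensors of this order entry by entry corresponds to $\alpha^{4K-2}$ observations. Order $2K$ is known to suffice when the components share their variance [25]. Dimension-free comparisons between moments and densities are available in three forms:

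- for bounded location mixtures [9];
- with a polynomial loss of accuracy, for general mixtures [3];
- with a nearly linear dependence, under regularity conditions and with more moments [17].

We show that order $2K$ suffices to decide whether variables can be discarded, even with unequal variance matrices. The dependence on the moments is linear and the power of $\alpha$ is the best possible. The diagonal procedure adapts an idea of Feldman, O'Donnell and Servedio [12]. The lower bounds use the hidden direction construction of Diakonikolas, Kane and Stewart [8].

Section 1 describes the models and the notion of tractability. The results are stated in Section 2 and discussed in Section 3. The statistical results are proved in Appendix A and the moment inequality in Appendix B. Appendix C contains two lemmas on sums of exponentials.

## 1. Variable selection principles

### 1.1. Framework

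We observe independent vectors $\mathbf y_1,\dots,\mathbf y_n\in\mathbb R^Q$ with density $s$. Fix $a>0$ and $0<\lambda_-<\lambda_+$. For $\mathbf v\subset\{1,\dots,Q\}$ of cardinality $\alpha$, the model $\mathcal S_{(K,\mathbf v)}$ consists of the densities
$$
x\mapsto\Big\{\sum_{k=1}^Kp_k\Phi(x_{\mathbf v}|\mu_k,\Sigma_k)\Big\}\,\Phi(x_{\mathbf v^c}|0,\omega^2I).
$$
Here $\Phi$ is the Gaussian density, $p$ is a probability vector and $\mu_k\in[-a,a]^\alpha$. The number $\omega^2$ and the eigenvalues of the $\Sigma_k$ lie in $[\lambda_-,\lambda_+]$.

The matrices $\Sigma_k$ are free in the collection $[L_kC_k]$, equal in $[LC]$, diagonal in $[L_kB_k]$, and diagonal with equal determinants in $[LB_k]$. We use the same spectral bounds for all four. The dimension $D(K,\alpha)$ of a model is at most of order $K\alpha^2$ in the first two collections and $K\alpha$ in the last two. We write $d_H(f,g)=\|\sqrt f-\sqrt g\|_2$, and KL for the Kullback-Leibler divergence.

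**Theorem 1.1** (Maugis and Michel [20, Thms. 2.2 and 2.3]). *For each collection there is a penalty with $\mathrm{pen}(K,\mathbf v)\le CD(K,|\mathbf v|)\ln(nQ)/n$ such that the penalized maximum likelihood estimator satisfies*
$$
\mathbb E\,d_H^2(s,\hat s)\le C\Big[\inf_{K,\mathbf v}\{\mathrm{KL}(s,\mathcal S_{(K,\mathbf v)})+\mathrm{pen}(K,\mathbf v)\}+\frac1n\Big].
$$
*Here $\mathbf v$ ranges either over all nonempty subsets (non-ordered case) or over the initial segments (ordered case).*

Let $s\in\mathcal S_{(K,\mathbf v)}$. For a subset $\mathbf w$, denote by $s_{\mathbf w}$ the marginal density on $\mathbf w$ and set
$$
s^{\mathbf w}(x)=s_{\mathbf w}(x_{\mathbf w})\,\Phi(x_{\mathbf w^c}|0,\omega^2I).
$$
For every density $f$ on $\mathbb R^{\mathbf w}$,
$$
\mathrm{KL}\big(s,f\otimes\Phi(\cdot|0,\omega^2I)\big)=\mathrm{KL}(s,s^{\mathbf w})+\mathrm{KL}(s_{\mathbf w},f).\tag{1.1}
$$
So $s^{\mathbf w}$ is the best approximation of $s$ which treats the variables outside $\mathbf w$ as noise of variance $\omega^2$. We call the distance from $s$ to $s^{\mathbf w}$ the *bias* of $\mathbf w$. The aim of selection is to find a small set with a small bias.

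### 1.2. Tractable procedures

Our procedures know $a$, $\lambda_\pm$ and an upper bound $K_0$ on $K$. Unless otherwise stated, the positive constants $c,C,C_0,\dots$ depend only on these quantities.

The data are used only to estimate at most $(nQ)^C$ expectations $\mathbb Eh(\mathbf y_1)$, where $\mathbb Eh^4\le C$. Each is estimated on one half of the sample by the median of $B$ block means, with $B$ of order $\ln(nQ)$. Functions evaluated on the second half may depend on the first.

By Chebyshev's inequality, a block mean has error at most $C\sqrt{B/n}$ with probability at least $3/4$. By Hoeffding's inequality, the median exceeds this error with probability at most $e^{-B/8}$. Hence there is a computable $C_0\ge1$ such that, if
$$
\delta:=C_0\sqrt{\ln(nQ)/n}\le1,
$$
all the estimates have error at most $\delta$ on an event $\Omega$ of probability at least $1-1/n$. The upper bounds use the following assumption.

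**[H]** $s\in\mathcal S_{(K,\mathbf v)}$ with $K\le K_0$ and $1\le\alpha=|\mathbf v|<Q/2$, and $\delta\le1$.

For lower bounds we use the statistical query model of Feldman *et al.* [13]. An algorithm, possibly randomized, adaptively submits functions $h:\mathbb R^Q\to[0,1]$. An *oracle of size $n$* may return any number within
$$
\max\{1/n,\sqrt{m(1-m)/n}\}
$$
of $m=\int hs$. Only the number of queries is limited.

Our selection rules also run in this model, with $\delta=C/\sqrt n$. Indeed, if $\mathbb Eh^4\le C$, cut the positive and negative parts of $h$ at the dyadic levels up to $\sqrt n$. The slice at level $2^i$ has probability at most $C16^{-i}$, so one query evaluates it within $C(2^{-i}/\sqrt n+2^i/n)$. The part above $\sqrt n$ contributes at most $C/\sqrt n$.

## 2. Main results

### 2.1. A moment inequality

For a multi-index $I$, write $x^I=\prod_jx_j^{I_j}$ and $|I|=\sum_jI_j$.

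**Theorem 2.1.** *Let $f$ be a mixture of $K$ Gaussian densities on $\mathbb R^\alpha$, with means in $[-a,a]^\alpha$ and eigenvalues in $[\lambda_-,\lambda_+]$. Let $\omega^2\in[\lambda_-,\lambda_+]$, $\mathbf w\subset\{1,\dots,\alpha\}$ and $f^{\mathbf w}=f_{\mathbf w}\otimes\Phi(\cdot|0,\omega^2I)$. Then*
$$
\|f-f^{\mathbf w}\|_1\le C\,\alpha^K\max_{|I|\le2K}\Big|\int x^I(f-f^{\mathbf w})(x)\,dx\Big|,
$$
*where $C$ depends only on $K,a,\lambda_-,\lambda_+$.*

The proof is given in Appendix B. Weights may be arbitrarily small, and components may nearly coincide or lie at distance of order $\sqrt\alpha$. Neither the order $2K$ nor the power $\alpha^K$ can be lowered (Remark A.1).

### 2.2. Full variance matrices

Let $M_I=\mathbb E\,\mathbf y_1^I$ for $|I|\le2K_0$, and let $\hat M_I$ be its estimate from the first half of the sample. Let $e_j$ be the $j$th unit multi-index. Define $\tilde\omega^2$ as the median of $\hat M_{2e_1},\dots,\hat M_{2e_Q}$, projected on $[\lambda_-,\lambda_+]$.

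A noise variable $j$ satisfies Stein's identity $M_{I+e_j}=\omega^2I_jM_{I-e_j}$, where the right side is zero if $I_j=0$. We score each variable by its departure from this identity:
$$
\hat\Delta_j=\max_{|I|\le2K_0-1}\big|\hat M_{I+e_j}-\tilde\omega^2I_j\hat M_{I-e_j}\big|,\qquad \hat{\mathbf v}=\{j:\hat\Delta_j>C_1\delta\}.\tag{2.1}
$$
The computable constant $C_1$ is given in Appendix A.1. This rule takes $O(nQ^{2K_0})$ operations.

**Theorem 2.2.** *Under* **[H]**, *for any of the four collections, with probability at least $1-1/n$ we have $\hat{\mathbf v}\subset\mathbf v$ and*
$$
\|s-s^{\hat{\mathbf v}}\|_1\le\min_{\mathbf w}\Big\{2\|s-s^{\mathbf w}\|_1+C|\mathbf w|^K\sqrt{\frac{\ln(nQ)}n}\Big\}\le C\alpha^K\sqrt{\frac{\ln(nQ)}n}.
$$

The exponent is the true $K$, although the rule only knows $K_0$. The first bound remains informative when $\mathbf v$ contains many weakly relevant variables.

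Once $\hat{\mathbf v}$ is known, no search over all subsets is needed. On the second half of the sample, apply the *ordered* procedure of Theorem 1.1 to the variables in $\hat{\mathbf v}$, and call the result $\hat f$. Let $\hat\omega^2$ be the mean square of the other variables on that half, projected on $[\lambda_-,\lambda_+]$.

**Corollary 2.3.** *Under* **[H]**, *for $[L_kC_k]$ and $[LC]$, the estimator $\hat s=\hat f\otimes\Phi(\cdot|0,\hat\omega^2I)$ satisfies $\mathbb E\|s-\hat s\|_1\le C\alpha^K\sqrt{\ln(nQ)/n}$.*

### 2.3. Diagonal variance matrices

**Theorem 2.4.** *There is a procedure using $(nQ)^{C}$ operations, counting evaluations of $\exp$ and $\ln$, with the following property. Under* **[H]**, *for $[L_kB_k]$ and $[LB_k]$, it returns a set $\hat{\mathbf v}$ and a mixture $\hat f$ of at most $K_0$ diagonal Gaussians on $\mathbb R^{\hat{\mathbf v}}$ such that, with probability at least $1-1/n$, $|\hat{\mathbf v}|\le C\alpha$ and*
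$$
\mathrm{KL}(s,s^{\hat{\mathbf v}})+\mathrm{KL}(s_{\hat{\mathbf v}},\hat f)\le C\alpha\sqrt{\frac{\ln(nQ)}n}.
$$

The same bound holds for $d_H^2(s,s^{\hat{\mathbf v}})$, since $d_H^2\le\mathrm{KL}$. Here the mixture itself is also fitted in polynomial time.

### 2.4. Lower bounds

**Theorem 2.5.** *Let $n\ge3$ and $T,\ell\ge1$ be integers. Assume that $1\le\alpha\le Q/10$ and $320\,nT\le(Q/\alpha^2)^\ell$. Consider an algorithm making at most $T$ queries to an oracle of size $n$. It returns either a density $\hat s$, or a set $\hat{\mathbf v}$ of at most $Q/10$ variables, in which case we put $\hat s=s^{\hat{\mathbf v}}$. The constants below depend only on $K,a,\lambda_\pm$.*

*(i) For $K\ge1$, there are a density $s$ of $[LC]$, with $K$ components and $\alpha$ relevant variables, and an oracle for $s$, such that with probability at least $1/2$,*
$$
\|s-\hat s\|_1\ge c\min\Big\{1,\frac{(\alpha/\ell)^K}{\sqrt n}\Big\}.
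$$

*(ii) For $K\ge2$ and $\alpha\ge C\ell\ln n$, there are such a density, belonging to all four collections, and an oracle, such that with probability at least $1/2$,*
$$
d_H^2(s,\hat s)\ge c\min\Big\{1,\frac{\alpha}{\ell\sqrt n\,\ln n}\Big\}.
$$

If $\alpha\le Q^{1/2-\gamma}$ and $n,T$ are polynomial in $Q$, then $\ell$ can be taken constant. In this regime, the best $\mathbb L_1$ bias for full variance matrices in the query model has exact order $\min\{1,\alpha^K/\sqrt n\}$.

In the same regime, part (ii) shows that Theorem 2.4 is sharp up to logarithms. It also shows that, under its conditions, the factor $1/n$ of Theorem 1.1 cannot be kept in any of the four collections.

## 3. Discussion

The scores (2.1) order the variables, and $\hat{\mathbf v}$ is an initial segment for this order. The non-ordered problem of [20] is therefore reduced to the ordered one, at a cost which is unavoidable for query algorithms in the regime above.

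The results also bear on the choice of a mixture form. For exhaustive search, allowing correlations within clusters only raises the dimension from $K\alpha$ to $K\alpha^2$. For tractable selection it matters much more. Correlations within clusters can cancel those created by the cluster means, and so hide the relevant variables from all moments of order below $2K$.

Several restrictions should be kept in mind.

- Unlike Theorem 1.1, our upper bounds assume that $s$ belongs to the collection.
- The constant of Theorem 2.1 comes from compactness arguments and is not explicit. It is not needed to run the rule.
- We do not claim that the likelihood maximizations in Corollary 2.3, which involve at most $\alpha$ variables, take polynomial time.
- Theorem 2.5 concerns statistical query algorithms and does not cover every polynomial time algorithm.

## A. Proofs of the statistical results

In A.1 and A.2 we work on $\Omega$. More than half of the variables are noise, so $|\tilde\omega^2-\omega^2|\le\delta$.

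### A.1. Proofs of Theorem 2.2 and Corollary 2.3

Define $\Delta_j$ as in (2.1), with the true moments and the true $\omega$. Let $\bar M$ be a bound on all $|M_I|$, $|I|\le 2K_0$, computed from $a,\lambda_+,K_0$. With $C_1=1+2K_0(\lambda_++\bar M)$ we have $|\hat\Delta_j-\Delta_j|\le C_1\delta$. Since $\Delta_j=0$ outside $\mathbf v$, we get $\hat{\mathbf v}\subset\mathbf v$. Moreover $\Delta_j\le2C_1\delta$ outside $\hat{\mathbf v}$.

Let $M'_I$ be the moments of $s^{\hat{\mathbf v}}$. If $I$ is supported by $\hat{\mathbf v}$, then $M_I=M_I'$. Otherwise choose $j\notin\hat{\mathbf v}$ with $I_j\ge1$. Stein's identity for $s^{\hat{\mathbf v}}$ gives
$$
|M_I-M'_I|\le2C_1\delta+\omega^2(I_j-1)|M_{I-2e_j}-M'_{I-2e_j}|.
$$
By induction, $|M_I-M_I'|\le C\delta$ for $|I|\le2K_0$.

Fix $\mathbf w$. The marginal $s_{\mathbf w}$ is a mixture of $K$ Gaussians with the same parameter bounds. Theorem 2.1, applied to it with the subset $\mathbf w\cap\hat{\mathbf v}$, yields
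$$
\|s^{\mathbf w}-s^{\mathbf w\cap\hat{\mathbf v}}\|_1\le C|\mathbf w|^K\delta.
$$
The map $t\mapsto t^{\hat{\mathbf v}}$ is an $\mathbb L_1$ contraction which fixes $s^{\mathbf w\cap\hat{\mathbf v}}$. Therefore
$$
\|s-s^{\hat{\mathbf v}}\|_1\le2\|s-s^{\mathbf w\cap\hat{\mathbf v}}\|_1\le2\|s-s^{\mathbf w}\|_1+C|\mathbf w|^K\delta.
$$
Taking $\mathbf w=\mathbf v$ gives the last bound of Theorem 2.2.

For the corollary, condition on the first half of the sample. The marginal $s_{\hat{\mathbf v}}$ belongs to the collection being fitted. By Theorem 1.1,
$$
\mathbb E\|s_{\hat{\mathbf v}}-\hat f\|_1\le2\,\mathbb E\,d_H(s_{\hat{\mathbf v}},\hat f)\le C\alpha\delta.
$$
Before projection, $\hat\omega^2$ has bias at most $C\alpha\delta/Q$, because $|M_{2e_j}-\omega^2|\le\Delta_j$. Its variance is at most $C(Q+\alpha^2)/(nQ^2)$. By Pinsker's inequality, the expected $\mathbb L_1$ error on the noise factor is at most
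$$
C\sqrt Q\,\mathbb E|\hat\omega^2-\omega^2|\le C\sqrt\alpha\,\delta.
$$
It remains to add the bias of $\hat{\mathbf v}$, and at most $2/n$ for the complement of $\Omega$. □

### A.2. Proof of Theorem 2.4

Let $\mu_{kj}$ and $\sigma_{kj}^2$ be the mean and variance of variable $j$ in component $k$. Consider the features $\psi_{j,1}(x)=x_j$ and $\psi_{j,2}(x)=x_j^2-\omega^2$. Their vectors of means in the $K$ components are
$$
V_{j,1}=(\mu_{kj})_k,\qquad V_{j,2}=(\mu_{kj}^2+\sigma_{kj}^2-\omega^2)_k.
$$
These are bounded, and vanish for $j\notin\mathbf v$. Put $\langle U,V\rangle_p=\sum_kp_kU_kV_k$. If two features $b,b'$ involve different variables, conditional independence gives $\mathbb E\psi_b\psi_{b'}=\langle V_b,V_{b'}\rangle_p$. The moments of order at most four and $\tilde\omega$ provide an estimate $\hat\Gamma_{b,b'}$ of this number with error at most $C\delta$.

Among the vectors $V_b$, choose a basis $(V_b)_{b\in\mathcal A}$ of their span with maximal volume. Then $|\mathcal A|\le K$, and the variables involved in $\mathcal A$ belong to $\mathbf v$. By Cramer's rule, every $V_{j,e}$ is a combination of these vectors with coefficients in $[-1,1]$. As in [12], the procedure guesses this basis.

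**Construction of candidates.** A *guess* consists of:

- an integer $K'\le K_0$ and a set $\mathcal A$ of at most $K'$ features, involving a set $J$ of variables;
- weights $\tilde p_k$ proportional to integers in $[1,\lceil1/\delta\rceil]$;
- for $j\in J$, values $(\tilde\mu_{kj},\tilde\sigma^2_{kj})_{k\le K'}$ in a $\delta$-grid of $[-a,a]\times[\lambda_-,\lambda_+]$.

Vectors $\tilde V$ are formed from such values as above, with $\tilde\omega$ in place of $\omega$. For each $j\notin J$, we look for values $(\tilde\mu_{kj},\tilde\sigma_{kj}^2)_k$ and coefficients $\nu_{e,b}\in[-1,1]$ such that, for $e=1,2$,
$$
\Big|\tilde V_{j,e}-\sum_{b\in\mathcal A}\nu_{e,b}\tilde V_b\Big|_\infty\le C_2\delta,\qquad\max_{b\in\mathcal A}\big|\langle\tilde V_{j,e},\tilde V_b\rangle_{\tilde p}-\hat\Gamma_{(j,e),b}\big|\le C_2\delta.\tag{A.1}
$$
We first try $\tilde\mu_{kj}=0$, $\tilde\sigma^2_{kj}=\tilde\omega^2$ and $\nu=0$. If this satisfies (A.1), variable $j$ is discarded. Otherwise we search over $\delta$-grids, and reject the guess if there is no solution.

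Each remaining guess gives a candidate $(\mathbf w,f)$, where $\mathbf w$ is the set of variables not discarded and $f$ is the mixture with the values found. There are at most $(nQ)^C$ guesses and grid points.

**One candidate is accurate.** Take the guess with the true $K$ and $\mathcal A$, with rounded parameters on $J$, and with $\tilde p_k\propto\lceil p_k/\delta\rceil$. Then $\tilde p_k\ge p_k/(1+K\delta)$, so both $\mathrm{KL}(p,\tilde p)$ and $\sum_k|p_k-\tilde p_k|$ are at most $C\delta$.

For $C_2$ large enough, the rounded true values satisfy (A.1) for every $j\notin J$, and the first trial succeeds for $j\notin\mathbf v$. This guess is therefore kept, and its set $\mathbf w^*$ is included in $\mathbf v$.

For $j\notin J$ and any solution of (A.1), the vector $U=\tilde V_{j,e}-V_{j,e}$ is bounded. It lies within $C\delta$ of a combination of $(V_b)_{b\in\mathcal A}$ with coefficients in $[-2,2]$, and $|\langle U,V_b\rangle_p|\le C\delta$ for $b\in\mathcal A$. Hence $\langle U,U\rangle_p\le C\delta$. It follows that, for every $j\in\mathbf v$, including those in $J$,
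$$
\sum_kp_k\{(\tilde\mu_{kj}-\mu_{kj})^2+(\tilde\sigma_{kj}^2-\sigma_{kj}^2)^2\}\le C\delta.
$$
For a discarded variable this remains true when $\tilde\omega^2$ is replaced by $\omega^2$.

Denote the quantity (1.1) by $\mathcal K(\mathbf w,f)$. The divergence between two mixtures is at most $\mathrm{KL}(p,\tilde p)$ plus the $p$-average of the divergences between their components. Summing over the variables gives $\mathcal K(\mathbf w^*,f^*)\le C\alpha\delta$.

**Choice of a candidate.** For each candidate, use the second half of the sample to estimate the mean of
$$
h(x)=\frac1{1+|\mathbf w|}\ln\frac{f(x_{\mathbf w})}{\Phi(x_{\mathbf w}|0,\tilde\omega^2I)}.
$$
The logarithm is bounded in absolute value by $C\sum_{j\in\mathbf w}(1+x_j^2)$, so $\mathbb Eh^4\le C$. Replacing $\tilde\omega$ by $\omega$ changes $\mathbb Eh$ by at most $C\delta$. The estimate $\hat h$ thus satisfies
$$
\big|(1+|\mathbf w|)\hat h-\mathrm{KL}(s,s^\emptyset)+\mathcal K(\mathbf w,f)\big|\le C_3(1+|\mathbf w|)\delta.
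$$
Let $(\hat{\mathbf v},\hat f)$ maximize $(1+|\mathbf w|)(\hat h-2C_3\delta)$. Comparison with $(\mathbf w^*,f^*)$ gives
$$
\mathcal K(\hat{\mathbf v},\hat f)+C_3(1+|\hat{\mathbf v}|)\delta\le\mathcal K(\mathbf w^*,f^*)+3C_3(1+\alpha)\delta\le C\alpha\delta.
$$
Both assertions follow. □

### A.3. Proof of Theorem 2.5

The argument follows [8,13]. Take $\omega^2=\lambda_+$ and rescale so that $\omega=1$. Let $\varphi$ denote the standard Gaussian density in any dimension. Draw $\mathbf v$ uniformly among the subsets of size $\alpha$, and put $u=\mathbf 1_{\mathbf v}/\sqrt\alpha$. Under $s_{\mathbf v}$, the variable $u\cdot x$ has a law specified below, and the orthogonal part of $x$ is independent and standard Gaussian. Set
$$
\chi(\mathbf v,\mathbf v')=\int\frac{(s_{\mathbf v}-\varphi)(s_{\mathbf v'}-\varphi)}\varphi .
$$
For a distance $d$, equal to the $\mathbb L_1$ distance or to $d_H$, and for some $\varepsilon>0$, we shall check two properties.

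**(P1)** We have $0\le\chi\le4$, and $\chi(\mathbf v,\mathbf v')\le1/(4n)$ if $|\mathbf v\cap\mathbf v'|<\ell$.

**(P2)** If $|\mathbf v\cap\mathbf w|\le\alpha/2$, then $d(s_{\mathbf v},s_{\mathbf v}^{\mathbf w})\ge\varepsilon$. If moreover $|\mathbf w|=\alpha$, then $d(s_{\mathbf v},s_{\mathbf w})\ge\varepsilon$, where in this subsection $s_{\mathbf w}$ is the member of the family indexed by $\mathbf w$.

**These properties suffice.** Let the oracle answer $m_0=\int h\varphi$ whenever this is allowed, and the exact mean $m=\int hs_{\mathbf v}$ otherwise. If $m_0$ is not allowed, then
$$
\mathrm{Var}_\varphi h\le m_0(1-m_0)\le m(1-m)+|m-m_0|<2n(m-m_0)^2 .
$$
Fix $h$, and let $\mathcal E$ be the set of such $\mathbf v$ for which $m-m_0$ has a given sign. Suppose it is nonempty. Averaging over $\mathcal E$ and using the Cauchy-Schwarz inequality in $\mathbb L_2(\varphi)$, we obtain
$$
\frac1{2n}\le\mathbb E[\chi(\mathbf v,\mathbf v')\mid\mathbf v,\mathbf v'\in\mathcal E]\le\frac1{4n}+\frac{4(\alpha^2/Q)^\ell}{\mathbb P(\mathcal E)} .
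$$
Here $\mathbf v'$ is an independent copy of $\mathbf v$, and we used $\mathbb P(|\mathbf v\cap\mathbf v'|\ge\ell\mid\mathbf v)\le(\alpha^2/Q)^\ell$. Thus $\mathbb P(\mathcal E)\le16n(\alpha^2/Q)^\ell$.

Fix the internal randomness of the algorithm and run it with the answers $m_0$. Its queries and output do not depend on $\mathbf v$. The true run coincides with this one except with probability $32nT(\alpha^2/Q)^\ell\le1/10$.

By Markov's inequality, a fixed set of at most $Q/10$ variables meets $\mathbf v$ in more than $\alpha/2$ points with probability at most $1/5$. By (P2), this settles the case where a set is returned. If a density is returned, any two $\mathbf v$ for which $s_{\mathbf v}$ is at distance less than $\varepsilon/2$ from it meet in more than $\alpha/2$ points. These $\mathbf v$ therefore also have probability at most $1/5$.

In both cases the error is at least $\varepsilon/2$ with probability at least $7/10$. By averaging, this holds for some fixed $\mathbf v$.

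**Construction for (i).** Let $(t_k,p_k)_{k\le K}$ be the Gauss quadrature of $\mathcal N(0,1)$, and give $u\cdot x$ the density
$$
A_\zeta=\sum_kp_k\Phi(\cdot|\zeta t_k,1-\zeta^2).
$$
For $\zeta$ below a constant, $s_{\mathbf v}$ belongs to $[LC]$. With $H_i$ the orthonormal Hermite polynomials,
$$
A_\zeta/\varphi=1+\sum_{i\ge2K}\beta_i\zeta^iH_i,\qquad\beta_i=\sum_kp_kH_i(t_k).
$$
The lower order terms vanish because the quadrature is exact up to degree $2K-1$. It is not exact for $H_K^2$, so $\beta_{2K}\ne0$. The $\beta_i$ are bounded, by Cramér's inequality $|H_i(t)|\le2e^{t^2/4}$.

With $\kappa=|\mathbf v\cap\mathbf v'|/\alpha$,
$$
\chi(\mathbf v,\mathbf v')=\sum_{i\ge2K}\beta_i^2\zeta^{2i}\kappa^i\le C\zeta^{4K}\kappa^{2K}.
$$
So (P1) holds for $\zeta^{2K}=c\min\{1,(\alpha/\ell)^K/\sqrt n\}$ with $c$ small.

Under either comparison density in (P2), $u\cdot x$ has density $A_{\kappa\zeta}$, where now $\kappa=|\mathbf v\cap\mathbf w|/\alpha\le1/2$. The expansion gives
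$$
\|A_\zeta-A_{\kappa\zeta}\|_1\ge c'\zeta^{2K}-C\zeta^{2K+1}.
$$
Hence (P2) holds with $\varepsilon$ of order $\zeta^{2K}$.

**Construction for (ii).** Let
$$
p=c\min\Big\{1,\frac\alpha{\ell\sqrt n\ln n}\Big\},\qquad R^2=2\ln(1/p)\le\ln n+2\ln(1/c).
$$
Let $X$ equal $R$ with probability $p$ and $-pR/(1-p)$ otherwise. Let $s_{\mathbf v}$ be the density of $Xu+\mathcal N(0,I)$. Since $\alpha\ge C\ell\ln n$, we may assume that the means are admissible and that $\ell R^2\le\alpha$. This density belongs to the four collections, a component being repeated if $K>2$.

We have $\mathbb EX=0$ and $|\mathbb EX^i|\le2pR^i$, so
$$
\chi(\mathbf v,\mathbf v')=\sum_{i\ge2}\frac{\kappa^i(\mathbb EX^i)^2}{i!}\le4p^2\big(e^{\kappa R^2}-1-\kappa R^2\big).
$$
This is always at most $4$. For $\kappa\le\ell/\alpha$ it is at most $2e\,p^2(\ell/\alpha)^2R^4$, which is below $1/(4n)$ for small $c$. This proves (P1).

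The event $\{u\cdot x\ge R\}$ has probability at least $p/2$ under $s_{\mathbf v}$. Under either comparison density in (P2), $u\cdot x$ is distributed as $\kappa X+\xi$, with $\kappa\le1/2$ and $\xi$ standard Gaussian. The event then has probability at most
$$
p\,\mathbb P(\xi\ge R/2)+\mathbb P(\xi\ge R)\le p/8
$$
for small $c$. Hence (P2) holds for $d_H$ with $\varepsilon^2=p/8$. □

**Remark A.1.** In construction (i), fix $\zeta$. The density $s_{\mathbf v}$ is at a fixed positive $\mathbb L_1$ distance from $s_{\mathbf v}^\emptyset=\varphi$. Their moments of order below $2K$ agree, and those of order $2K$ differ by a constant times $u^I\le\alpha^{-K}$. So the order and the power in Theorem 2.1 are both optimal.

## B. Tools: control of the bias by moments

Theorem 2.1 is proved through Laplace transforms. Section B.1 treats two variables, one retained and one discarded, and is the source of the order $2K$. Section B.2 transfers this to any dimension by random projection, a device also used in [3]. Section B.3 handles distant components by an induction over scales.

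An *exponent* is a real polynomial of degree at most two which vanishes at the origin.

### B.1. The bivariate inequality

For $F=\sum F_{ij}u^i\tau^j$, put $\|F\|=\sum|F_{ij}|$ and $|F|_d=\sum_{i+j\le d}|F_{ij}|$. Both are submultiplicative.

**Proposition B.1.** *Let*
$$
F(u,\tau)=\sum_{k=1}^Kp_k\,e^{q_k(u)}\big(e^{r_k(u,\tau)}-1\big),\qquad r_k=\tau(m_k+b_ku+c_k\tau),
$$
*where $p_k\ge0$ and the exponents $q_k,r_k$ have coefficients in $[-R,R]$. Then $\|F\|\le C(K,R)\,|F|_{2K}$.*

*Proof.* We use induction on $K$, the case $K=0$ being trivial. Suppose the result fails for $K$, and take a sequence of nonzero $F$ with $|F|_{2K}/\|F\|\to0$. We pass to subsequences without further mention.

**Step 1: normalization.** Multiplying by $e^{-q_1}$ changes both quantities by bounded factors, so we may assume $q_1=0$. If all coefficients of the exponents are less than $1$ in absolute value, dilate $(u,\tau)$ until the largest equals $1$. A dilation by a factor at least $1$ does not increase $|F|_{2K}/\|F\|$. We may therefore assume that the exponents converge, and that their limits are not all zero.

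Group the indices according to the limit of $q_k$, and denote the distinct limits by $q^{(i)}$. Split group $i$ into the set $A_i$ of indices with $r_k\to0$ and the set $B_i$ of the others. Since $q_1=0$ and some limit is nonzero, $|A_i|<K$ for every $i$. Put $K_i=|A_i|+|B_i|$ and
$$
F^i=\sum_{k\in A_i}p_k\,e^{q_k-q^{(i)}}(e^{r_k}-1).
$$
Rescale the weights so that $\sum_i\big(\|F^i\|+\sum_{k\in B_i}p_k\big)=1$.

**Step 2: the limit.** The exponents in $F^i$ tend to zero. We can thus choose $\lambda\to\infty$ such that those of $F^i(\lambda u,\lambda\tau)$ have coefficients in $[-1,1]$. The induction hypothesis gives
$$
\|F^i\|-|F^i|_{2|A_i|}\le\lambda^{-2|A_i|-1}\|F^i(\lambda\,\cdot)\|\le C\lambda^{-1}|F^i|_{2|A_i|}\longrightarrow0 .
$$
So $F^i$ converges in norm to a polynomial $P_i$ of total degree at most $2|A_i|$, with $P_i(u,0)=0$.

From now on, $p_k$ and $r_k$ denote their limits for $k\in B_i$, and indices with $p_k=0$ are removed from $B_i$. Then $F$ converges in norm to
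$$
F^\infty=\sum_ie^{q^{(i)}(u)}W_i(u,\tau),\qquad W_i=P_i+\sum_{k\in B_i}p_k(e^{r_k}-1),
$$
and $|F^\infty|_{2K}=0$. Call $i$ *active* if $P_i\ne0$ or $B_i\ne\emptyset$. By the normalization, some $i$ is active.

**Step 3: one group.** We claim that for active $i$ there are $j_i\ge1$ and a nonzero polynomial $U_i$ with
$$
W_i=\tau^{j_i}U_i(u)+O(\tau^{j_i+1}),\qquad j_i+\deg U_i\le2K_i.\tag{B.1}
$$
This is clear if $B_i=\emptyset$.

Suppose that $b_k\neq0$ for some $k\in B_i$. For $j>|A_i|$, the coefficient of $(u\tau)^j$ in $W_i$ is $\sum_{k\in B_i}p_kb_k^j/j!$. The weights are positive, so by a Vandermonde argument this sum cannot vanish for $|B_i|$ consecutive values of $j$. Hence $W_i\neq0$ and $j_i\le K_i$. In every monomial of $e^{r_k}$, the degree in $u$ is at most the degree in $\tau$. Therefore
$$
j_i+\deg U_i\le\max(2|A_i|,2j_i)\le2K_i.
$$

Suppose finally that $B_i\ne\emptyset$ and that $b_k=0$ for all $k\in B_i$. Then
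$$
W_i(0,\tau)=\Big\{P_i(0,\tau)-\sum_{k\in B_i}p_k\Big\}+\sum_{k\in B_i}p_ke^{m_k\tau+c_k\tau^2},
$$
and the exponents in the last sum are nonzero. After merging equal exponents, Lemma C.1 shows that this function vanishes at $0$ to order at most $2|A_i|+2|B_i|$. So $W_i\ne0$ and $j_i\le2K_i$. Every monomial of $W_i$ which contains $u$ comes from $P_i$, and (B.1) follows.

**Step 4: all groups.** Let $j$ be the smallest $j_i$ among the active groups. The coefficient of $\tau^j$ in $F^\infty$ is
$$
\sum_{i:\,j_i=j}U_i(u)e^{q^{(i)}(u)} .
$$
Here $\deg U_i\le2K_i-j\le2K_i-1$, so $2\lceil(\deg U_i+1)/2\rceil\le2K_i$. In the first bound of Lemma C.1, the first term thus contributes at most $2K_i-j$ and each of the others at most $2K_i$. The sum therefore vanishes at $0$ to order at most $2K-j$. This contradicts $|F^\infty|_{2K}=0$. □

### B.2. Arbitrary dimension

For a nonzero real polynomial $P$ of degree at most $d$ in a standard Gaussian vector of any dimension, hypercontractivity [14, Thm. 5.10] and the Carbery-Wright inequality [6] give
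$$
\|P\|_4\le3^{d/2}\|P\|_2,\qquad\mathbb P(|P|\le\eta\|P\|_2)\le Cd\,\eta^{1/d},\tag{B.2}
$$
with $C$ absolute. In particular,
$$
\mathbb P(|P|\le b)\ge1/2\quad\Longrightarrow\quad\|P\|_2\le C_d\,b.\tag{B.3}
$$

Let $g$ be standard Gaussian in $\mathbb R^\alpha$. For a power series $G(z)$, let $G_{ij}$ be its part of degree $i$ in $z_{\mathbf w}$ and degree $j$ in $z_{\mathbf w^c}$, and let $G_m=\sum_{i+j=m}G_{ij}$. For $t>0$, set
$$
|G|_{d,t}=\sum_{i+j\le d}t^{i+j}\|G_{ij}(g)\|_2 .
$$
For an exponent $\theta$, write $|\theta|_t=|\theta|_{2,t}$. By (B.2), $|GH|_{d,t}\le C_d|G|_{d,t}|H|_{d,t}$. Consequently,
$$
|\theta|_t\le R\quad\Longrightarrow\quad|e^\theta G|_{d,t}\le C(d,R)\,|G|_{d,t}.\tag{B.4}
$$

Write $f=\sum_kp_k\phi_k$, so that $f^{\mathbf w}=\sum_kp_k\phi_k^{\mathbf w}$. The logarithms of the Laplace transforms of $\phi_k^{\mathbf w}$ and $\phi_k$ are respectively
$$
q_k(z_{\mathbf w})+\tfrac12\omega^2|z_{\mathbf w^c}|^2\qquad\text{and}\qquad q_k(z_{\mathbf w})+\tfrac12\omega^2|z_{\mathbf w^c}|^2+r_k(z),
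$$
where $r_k$ vanishes when $z_{\mathbf w^c}=0$. Exponents of the types $q$ and $r$ have no bidegree in common, so
$$
|q+r|_t=|q|_t+|r|_t.\tag{B.5}
$$
For a nonempty $A\subset\{1,\dots,K\}$ and a base point $k_0\in A$, define
$$
f_A=\sum_{k\in A}p_k(\phi_k-\phi_k^{\mathbf w}),\qquad G^A=\sum_{k\in A}p_ke^{q_k-q_{k_0}}(e^{r_k}-1),
$$
$$
d_t(A)=\max_{k,k'\in A}|q_k-q_{k'}|_t+\max_{k\in A}|r_k|_t .
$$
Thus $G^A$ is the Laplace transform of $f_A$ divided by that of $\phi_{k_0}^{\mathbf w}$. If $d_t(A)\le1$, a change of base point changes $|G^A|_{d,t}$ by a bounded factor, by (B.4).

Let $N\ge2K$ be given by Lemma C.2 for $L=2K$.

**Lemma B.2.** *Assume $d_t(A)\le1$, and regard $G=G^A$ as a sum of $2|A|$ terms $c_le^{\theta_l}$.*

*(a) We have $|G|_{N,t}\le C|G|_{2K,t}$.*

*(b) Let $H$ be the sum of some of the terms. Assume that $|\theta_l-\theta_{l'}|_t\ge1/(2K)$ whenever term $l$ is in $H$ and term $l'$ is not. Then $|H|_{N,t}\le C|G|_{N,t}$.*

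*(c) There is a constant $t_1\ge1$ such that, if $t=t_1$, then $\|f_A\|_1\le C|G|_{N,t}$.*

*Proof.* Note that $|\theta_l|_t\le1$ for every $l$.

(a) Consider $F(u,\tau)=G(tu\,g_{\mathbf w},t\tau\,g_{\mathbf w^c})$, whose coefficients are $t^{i+j}G_{ij}(g)$. By Markov's inequality, with probability at least $1/2$ the coefficients of its exponents are bounded by a constant and $|F|_{2K}\le4|G|_{2K,t}$. On this event, Proposition B.1 bounds every coefficient of $F$ by $C|G|_{2K,t}$. We conclude by (B.3).

(b) Let $Z=t(\xi g_{\mathbf w},\xi'g_{\mathbf w^c})$, where $\xi,\xi'$ are further independent standard Gaussian variables. If $\deg P\le N$, then $P(Z)$ is a Gaussian polynomial of degree at most $2N$. Moreover $\|P(Z)\|_2$ and $|P|_{N,t}$ are equivalent up to constants. To see this, condition on $g$ and use the equivalence of norms on polynomials of degree at most $N$ in $(\xi,\xi')$.

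By Markov's inequality and (B.2), the following hold together with probability at least $1/2$:

- the linear and quadratic parts of each $\theta_l$, evaluated at $Z$, are bounded by $C$;
- $|\theta_l(Z)-\theta_{l'}(Z)|\ge c$ for each pair $l,l'$ as in the statement;
- $|G_m(Z)|\le C|G|_{N,t}$ for all $m\le N$.

On this event, Lemma C.2(ii) applied to $u\mapsto G(uZ)$ gives $|H_m(Z)|\le C|G|_{N,t}$ for $m\le N$. We conclude by (B.3).

(c) Let $\phi_0=\phi_{k_0}^{\mathbf w}$ have variance matrix $\Sigma_0$, and put $\tilde G(z)=G(\Sigma_0^{-1/2}z)$. After the affine change of variables which makes $\phi_0$ standard, the Gaussians in $f_A$ become $\mathcal N(v_l,I+D_l)$, and
$$
\tilde G(z)=\sum_lc_l\exp(v_l\cdot z+z^\top D_lz/2).
$$
Since $|\theta_l|_1\le1/t_1$ and $\Sigma_0\succeq\lambda_-I$, we have $|v_l|+\|D_l\|_F\le C/t_1$. For $t_1$ large, $f_A/\phi_0$ thus belongs to $\mathbb L_2(\phi_0)$.

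Let $\zeta$ be a standard complex Gaussian vector. The Bargmann transform [4], $h\mapsto\int h(x)e^{x\cdot z-z\cdot z/2}\varphi(x)\,dx$, is an isometry from $\mathbb L_2(\varphi)$ into the $\mathbb L_2$ space of $\zeta$. Together with Lemma C.2(i), this gives
$$
\|f_A\|_1^2\le\int\frac{f_A^2}{\phi_0}=\mathbb E|\tilde G(\zeta)|^2\le C\,\mathbb E\Big[e^{C\rho}\max_{m\le N}|\tilde G_m(\zeta)|^2\Big],
$$
where $\rho=\max_l(|v_l\cdot\zeta|+|\zeta^\top D_l\zeta|)$.

The real and imaginary parts of $\zeta^\top D_l\zeta$ are centred Gaussian quadratic forms with Frobenius norm at most $\|D_l\|_F$. So $\mathbb Ee^{2C\rho}$ is bounded by a constant once $t_1$ is large enough. By the Cauchy-Schwarz inequality and (B.2),
$$
\|f_A\|_1^2\le C\sum_{m\le N}\mathbb E|\tilde G_m(\zeta)|^2 .
$$
Write $G_m(z)=\langle M,z^{\otimes m}\rangle$ with $M$ symmetric. Then
$$
\mathbb E|\tilde G_m(\zeta)|^2=m!\,\|(\Sigma_0^{-1/2})^{\otimes m}M\|_F^2\le\lambda_-^{-m}\,m!\,\|M\|_F^2\le\lambda_-^{-m}\|G_m(g)\|_2^2 .
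$$
The last step holds because $m!\|M\|_F^2$ is the squared norm of the projection of $G_m(g)$ on the $m$th Wiener chaos. This proves (c). □

### B.3. Proof of Theorem 2.1

We prove by induction on $|A|$ that
$$
0<t\le t_1,\quad d_t(A)\le1\qquad\Longrightarrow\qquad\|f_A\|_1\le C\,t^{-2K}|G^A|_{2K,t}.\tag{B.6}
$$
The right side is nonincreasing in $t$. We may therefore increase $t$ until $t=t_1$ or $d_t(A)=1$. If $t=t_1$, then (B.6) follows from Lemma B.2(c) and (a). Otherwise one of two cases occurs.

**Case 1: $\max_{k\in A}|r_k|_t\ge1/2$.** The numbers $0$ and $|r_k|_t$, $k\in A$, leave a gap of length at least $1/(2K)$. Let $B\neq\emptyset$ be the set of indices above the gap. By (B.5), Lemma B.2(b) applies to
$$
H=\sum_{k\in B}p_ke^{q_k-q_{k_0}+r_k}.
$$
Looking at the constant term of $H$ and using Lemma B.2(a), we obtain
$$
\sum_{k\in B}p_k\le C|G^A|_{2K,t}.
$$
This bounds $\|f_B\|_1\le2\sum_{k\in B}p_k$ as required, since $t\le t_1$. If $B\ne A$, it also gives $|G^{A\setminus B}|_{2K,t}\le C|G^A|_{2K,t}$, by (B.4). The induction hypothesis applied to $A\setminus B$ completes this case.

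**Case 2: $\max_{k,k'\in A}|q_k-q_{k'}|_t\ge1/2$.** The graph joining $k$ and $k'$ when $|q_k-q_{k'}|_t<1/(2K)$ is disconnected. Split $A$ into two nonempty parts $A',A''$ with no edge between them. By (B.5) and Lemma B.2(b) and (a),
$$
|G^{A'}|_{2K,t}+|G^{A''}|_{2K,t}\le C|G^A|_{2K,t}.
$$
The induction hypothesis applies to both parts.

When $|A|=1$, only Case 1 with $B=A$ can occur, so the induction starts. This proves (B.6).

Now take $A=\{1,\dots,K\}$ and $t=c/\sqrt\alpha$. The linear parts of all the logarithmic Laplace transforms have $\mathbb L_2$ norm at most $C\sqrt\alpha$. Their quadratic parts of each bidegree have norm at most $C\alpha$. Hence $t\le t_1$ and $d_t(A)\le1$ for $c$ small.

Let $\eta$ be the maximum in Theorem 2.1, and let $\mathcal L$ be the Laplace transform of $f-f^{\mathbf w}$. For $m=i+j\le2K$, the coefficients of $\mathcal L_{ij}$ are bounded by $\eta$. All moments of $g$ are nonnegative, so
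$$
\|\mathcal L_{ij}(g)\|_2^2\le\eta^2\,\mathbb E(g_1+\dots+g_\alpha)^{2m}\le C\eta^2\alpha^m .
$$
Thus $|\mathcal L|_{2K,t}\le C\eta$, and $|G^A|_{2K,t}\le C\eta$ by (B.4). Finally, (B.6) gives $\|f-f^{\mathbf w}\|_1\le C\alpha^K\eta$. □

## C. Results for sums of exponentials of quadratic polynomials

We use the classical fact that the exponentials of distinct polynomials without constant term are linearly independent over the polynomials.

### C.1. Order of vanishing

The next lemma extends the heat equation count of [15,21] to polynomial coefficients.

**Lemma C.1.** *Let $q_1,\dots,q_r$ be distinct exponents in one variable, ordered by nonincreasing quadratic coefficient. Let $P_1,\dots,P_r$ be nonzero real polynomials of degrees $d_1,\dots,d_r$. Then $\sum_iP_ie^{q_i}$ vanishes at $0$ to order at most*
$$
Z_r=d_1+\sum_{i=2}^r2\Big\lceil\frac{d_i+1}2\Big\rceil\le\sum_{i=1}^r(d_i+2)-2 .
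$$

*Proof.* After multiplying by $e^{cu^2}$, we may write $q_i=\mu_iu+\sigma_i^2u^2/2$ with $\sigma_i^2>0$. The sum is then the Laplace transform of the nonzero analytic function
$$
\psi=\sum_iP_i(-\partial)\Phi(\cdot|\mu_i,\sigma_i^2).
$$
It suffices to show that $\psi$ has at most $Z_r$ sign changes. Indeed, the product of $\psi$ by some nonzero polynomial of degree at most $Z_r$ then has constant sign, so a moment of order at most $Z_r$ is nonzero.

The case $r=1$ is clear. An upper bound on the number of sign changes is preserved by pointwise limits, so for $r\ge2$ we may assume $\sigma_r<\sigma_{r-1}$. By induction,
$$
\psi_0=\sum_{i<r}P_i(-\partial)\Phi(\cdot|\mu_i,\sigma_i^2-\sigma_r^2)
$$
has at most $Z_{r-1}$ sign changes. Moving $\mu_r$ slightly, we may also assume $\psi_0(\mu_r)\ne0$.

Let $\nu_\eta$ be the signed measure with Laplace transform $P_r((e^{\eta u}-1)/\eta)\,e^{\mu_ru}$. For small $\eta>0$ it has $d_r+1$ atoms of alternating signs, in an interval where $\psi_0$ has constant sign. At most $\lceil(d_r+1)/2\rceil$ atoms have the opposite sign, and each creates two sign changes. So $\psi_0\,dx+\nu_\eta$ has at most $Z_r$ sign changes.

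Convolution with a Gaussian density does not increase the number of sign changes [16, Chap. 5]. As $\eta\to0$, the convolution of this measure with $\Phi(\cdot|0,\sigma_r^2)$ tends pointwise to $\psi$. □

### C.2. Growth and separation

**Lemma C.2.** *For every $L$ there is $N\ge L$ with the following property. Let*
$$
G(u)=\sum_lc_le^{a_lu+b_lu^2}=\sum_mG_mu^m
$$
*have at most $L$ terms, with complex parameters, and let $\rho=\max_l(|a_l|+|b_l|)$.*

*(i) We have $\sup_{|u|\le1}|G(u)|\le C_L\,e^{C_L\rho}\max_{m\le N}|G_m|$.*

*(ii) Let $H$ be the sum of some of the terms. Assume that $\rho\le R$, and that $|a_l-a_{l'}|+|b_l-b_{l'}|\ge\epsilon>0$ whenever term $l$ is in $H$ and term $l'$ is not. Then*
$$
\max_{m\le N}|H_m|\le C(L,R,\epsilon)\max_{m\le N}|G_m|.
$$

*Proof.* (i) We derive a differential equation from an ascending chain, as in [22]. Adding zero terms, assume that there are exactly $L$. Define polynomials $h_m$ by
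$$
\partial_u^me^{au+bu^2}=h_m(a+2bu,b)\,e^{au+bu^2}.
$$
Then $h_m$ is homogeneous of weight $m$ when $a$ has weight one and $b$ has weight two.

The vectors $\mathbf h_m=(h_m(a_l,b_l))_{l\le L}$ lie in a Noetherian module over $\mathbb C[a_1,b_1,\dots,a_L,b_L]$. So for some $N\ge L$ we have $\mathbf h_{N+1}=\sum_{m\le N}R_m\mathbf h_m$ with polynomials $R_m$. Taking homogeneous parts, we may choose $R_m$ of weight $N+1-m$. Thus
$$
G^{(N+1)}(u)=\sum_{m\le N}R_m\big((a_l+2b_lu,b_l)_l\big)\,G^{(m)}(u).\tag{C.1}
$$
On the unit disc, the $m$th coefficient is bounded by $C_L(1+\rho)^{N+1-m}$. The vector $Y=((1+\rho)^{-m}G^{(m)})_{m\le N}$ therefore satisfies $|Y'|\le C_L(1+\rho)|Y|$. Gronwall's lemma gives (i).

(ii) Let $\|\cdot\|_\infty$ be the supremum on the unit disc. By (i) and Cauchy's inequalities, it suffices to prove $\|H\|_\infty\le C\|G\|_\infty$. Otherwise there is a sequence with convergent $(a_l,b_l)$ along which $\|G\|_\infty/\|H\|_\infty\to0$.

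Group the terms according to the limit $\theta_i$ of $a_lu+b_lu^2$. Let $G^i$ be the sum over group $i$, and normalize so that $\max_i\|G^i\|_\infty=1$. By the separation assumption, $H$ is a sum of whole groups. So $\|H\|_\infty\le L$ and $\|G\|_\infty\to0$.

The function $e^{-\theta_i}G^i$ satisfies an equation (C.1) whose coefficients tend to zero uniformly on the disc, and its initial data are bounded. Along a subsequence, it therefore converges uniformly to a polynomial $P_i$. The $P_i$ are not all zero, and $\sum_iP_ie^{\theta_i}=0$. This contradicts linear independence. □

## References

[1] M. Azizyan, A. Singh and L. Wasserman, Minimax theory for high-dimensional Gaussian mixtures with sparse mean separation, in *Proc. NIPS* (2013).

[2] M. Azizyan, A. Singh and L. Wasserman, Efficient sparse clustering of high-dimensional non-spherical Gaussian mixtures, in *Proc. AISTATS* (2015).

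[3] A. Bakshi, I. Diakonikolas, H. Jia, D.M. Kane, P.K. Kothari and S.S. Vempala, Robustly learning mixtures of $k$ arbitrary Gaussians, in *Proc. STOC* (2022).

[4] V. Bargmann, On a Hilbert space of analytic functions and an associated integral transform, Part I. *Comm. Pure Appl. Math.* **14** (1961) 187–214.

[5] M. Brennan and G. Bresler, Reducibility and statistical-computational gaps from secret leakage, in *Proc. COLT* (2020).

[6] A. Carbery and J. Wright, Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* **8** (2001) 233–248.

[7] G. Celeux, C. Maugis-Rabusseau and M. Sedki, Variable selection in model-based clustering and discriminant analysis with a regularization approach. *Adv. Data Anal. Classif.* **13** (2019) 259–278.

[8] I. Diakonikolas, D.M. Kane and A. Stewart, Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures, in *Proc. FOCS* (2017).

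[9] N. Doss, Y. Wu, P. Yang and H.H. Zhou, Optimal estimation of high-dimensional Gaussian location mixtures. *Ann. Stat.* **51** (2023) 62–95.

[10] B. Even, C. Giraud and N. Verzelen, *Computational lower bounds in latent models: clustering, sparse-clustering, biclustering*. Preprint (2025).

[11] J. Fan, H. Liu, Z. Wang and Z. Yang, *Curse of heterogeneity: computational barriers in sparse mixture models and phase retrieval*. Preprint (2018).

[12] J. Feldman, R. O'Donnell and R.A. Servedio, PAC learning axis-aligned mixtures of Gaussians with no separation assumption, in *Proc. COLT* (2006).

[13] V. Feldman, E. Grigorescu, L. Reyzin, S.S. Vempala and Y. Xiao, Statistical algorithms and a lower bound for detecting planted cliques. *J. ACM* **64** (2017).

[14] S. Janson, *Gaussian Hilbert Spaces*. Cambridge University Press (1997).

[15] A.T. Kalai, A. Moitra and G. Valiant, Efficiently learning mixtures of two Gaussians, in *Proc. STOC* (2010).

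[16] S. Karlin, *Total Positivity*, Vol. I. Stanford University Press (1968).

[17] A. Liu and A. Moitra, Learning GMMs with nearly optimal robustness guarantees, in *Proc. COLT* (2022).

[18] M. Löffler, A.S. Wein and A.S. Bandeira, Computationally efficient sparse clustering. *Inf. Inference* **11** (2022) 1255–1286.

[19] C. Maugis, G. Celeux and M.-L. Martin-Magniette, Variable selection for clustering with Gaussian mixture models. *Biometrics* **65** (2009) 701–709.

[20] C. Maugis and B. Michel, A non asymptotic penalized criterion for Gaussian mixture model selection. *ESAIM: PS* **15** (2011) 41–68.

[21] A. Moitra and G. Valiant, Settling the polynomial learnability of mixtures of Gaussians, in *Proc. FOCS* (2010).

[22] D. Novikov and S. Yakovenko, Trajectories of polynomial vector fields and ascending chains of polynomial ideals. *Ann. Inst. Fourier* **49** (1999) 563–609.

[23] A.E. Raftery and N. Dean, Variable selection for model-based clustering. *J. Am. Stat. Assoc.* **101** (2006) 168–178.

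[24] N. Verzelen and E. Arias-Castro, Detection and feature selection in sparse mixture models. *Ann. Stat.* **45** (2017) 1920–1950.

[25] Y. Wu and P. Yang, Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Stat.* **48** (2020) 1981–2007.

[26] *Latent recovery in high-dimensional Gaussian mixtures: sparsity and separation*. Preprint, arXiv:2612.08610 (2026).
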